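# THE PRICE OF GUARANTEED IMPROVEMENT FROM THE ANALYTIC CENTER, WITH A CONDITIONAL THRESHOLD FOR PARALLEL LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a polytope with $m$ inequalities, its analytic center, and a linear objective, one least-squares step closes a fraction $1/m$ of the gap to the optimal value. The parametric center algorithm of Freund and Tan guarantees a fraction of this order at each iteration, and they suggested that this strict improvement may explain its $O(mL)$ iteration bound. We show that the fraction is nearly the best possible. Unless every problem in P can be solved in polylogarithmic space, no polylogarithmic-space computation can always close a fraction $m^{-1+\varepsilon}$, for any fixed $\varepsilon>0$. This covers any method that performs polylogarithmically many rounds of linear algebra. Under the same assumption, such a computation cannot approximate $\ell_p$ regression within any constant factor, for rational $p<3/2$ or $p>3$ or for $p=\infty$.

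The guarantee nevertheless costs nothing in total. Started from the center, the unchanged Freund–Tan algorithm closes a fraction $\Omega(k^2/m)$ of the gap in $k\le\sqrt m$ iterations, and it solves linear programs in $O(\sqrt m\,L)$ iterations. A running average of its iterates closes a fraction $\Omega(\min\{k,\sqrt m\}/m)$ of the remaining gap at every iteration $k$. The order $k^2/m$ cannot be improved by tracing any other center that is determined by the current system of inequalities.

**Key Words:** analytic center, linear program, interior-point algorithm, strict monotonicity, parallel complexity, regression.

## 1. Introduction

Let $Ax\le b+dt$ be a system of $m$ linear inequalities in $\mathbb R^n$ whose right-hand side depends on a scalar $t$. Its analytic center (Sonnevend [19]) is the solution $\hat x_t$ of

$$P(t):\qquad \text{maximize }\ \sum_{i=1}^m\ln(b_i+d_it-A_ix)\qquad\text{s.t. }\ Ax<b+dt .$$

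Freund and Tan [8] trace $\hat x_t$ with their algorithm PCP, which takes one Newton step per iteration. Letting $t$ be the objective value of a linear program of bit-size $L$, they obtain a method that improves the objective at every iteration. Once the center of the feasible region has been passed, each iteration closes a fraction $1/(128m)$ of the remaining gap. Their bound is $O(mL)$ iterations, against $O(\sqrt m\,L)$ for Renegar [17], and they suggest strict monotonicity as the cause.

This study is concerned with how much improvement an iteration can promise, and with what the promise costs. Our main result is that, starting from the center, the exponent in the rate $1/m$ is optimal. This holds for every algorithm whose iterations can be carried out in polylogarithmic space, whatever barrier, weights or search directions it uses. Linear algebra, and parallel computation of polylogarithmic depth in general, can be carried out in such space. The result assumes that not all of P can.

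The obstruction persists, in weaker form, for centrally symmetric polytopes and for smooth bodies. In particular, under the same assumption, $\ell_1$, $\ell_4$ and $\ell_\infty$ regression cannot be approximated within any constant factor by polylogarithmically many least-squares solves. For $p\ge2$, a number of solves of order $m^{(p-2)/(3p-2)}$, up to logarithmic factors, suffices for $\ell_p$ regression; see Adil et al. [1].

We then show that the slow rate is confined to short horizons. Progress in algorithm PCP is quadratic in the number of iterations until that number reaches $\sqrt m$. Thus the algorithm needs only $O(\sqrt m\,L)$ iterations, without any change.

Linear programming is hard for P, see Dobkin, Lipton and Reiss [6], and so is its approximation, see Serna [18] and Megiddo [14]. Closest to our main result are the refereed games of Feige and Kilian [7], and the work of Kalai, Raz and Regev [10]. The latter builds on Kalai, Raz and Rothblum [11] to prove hardness of approximation within any polynomial factor under polylogarithmic-space reductions. No center is supplied in that setting, whereas here the factor $m$ is attainable.

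We borrow from these works the idea of following a computation through polynomial fingerprints. We open the fingerprints one variable at a time, as in Lund et al. [13], and make the computation reversible, as in Bennett [3]. For general polytopes, the games of [7] could presumably replace our construction. The results on symmetric bodies need a further property, which ours provides: it remains sound against solutions with negative entries.

Strictly monotone $O(\sqrt m\,L)$ algorithms are known, see Anstreicher [2], and the length estimate of Section 4 is of the kind used by Nesterov and Nemirovski [16]. Lower bounds for following the logarithmic central path are given by Todd and Ye [20] and Mut and Terlaky [15], among others.

The results are stated in Section 2, and Section 3 collects notation and preliminary facts. Section 4 analyzes consecutive iterations of algorithm PCP. Section 5 proves the lower bounds.

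## 2. The Improvement Problem

### 2.1 Limits on a Single Iteration

Translate the analytic center to the origin and scale all slacks there to one. A linear program over a polytope then reads

$$\text{LP}:\qquad z^*=\max\{c^Tx \mid Ax\le e\},\qquad\text{where } A^Te=0,$$

and $e$ is the vector of ones. We take the data to be rational and $c\ne0$. A *$\rho$-estimate* is a number in $[\rho z^*,z^*]$. Any feasible point that closes a fraction $\rho$ of the gap supplies one. The classical step of Dikin gives the following.

**Proposition 2.1.** Let $v=(A^TA)^{-1}c$. Then $v/\|Av\|_\infty$ is feasible and has objective value at least $z^*/m$.

**Proof:** For feasible $x$, the slacks $s=e-Ax$ are nonnegative and sum to $m$. Hence $\|Ax\|^2=\|s\|^2-m\le m^2$, and $c^Tx=(Av)^T(Ax)\le m\|Av\|$. The stated point is feasible, and its value is $\|Av\|^2/\|Av\|_\infty\ge\|Av\|$. ■

Let polyL denote the class of problems solvable in work space polylogarithmic in the input length. It contains the parallel class NC, and it is widely believed not to contain P.

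**Theorem 2.1 (Threshold Theorem).** Fix $\varepsilon\in(0,1)$. If an $m^{-1+\varepsilon}$-estimate for LP can always be computed in polylogarithmic space, then $\mathrm P\subseteq\mathrm{polyL}$. This is so even if the feasible region is a simplex cut by at most $m^\varepsilon$ further inequalities.

Polylogarithmically many iterations, each using polylogarithmic space on data of polynomial length, together use polylogarithmic space. So unless $\mathrm P\subseteq\mathrm{polyL}$, no method of this kind can guarantee the rate $m^{-1+\varepsilon}$ from its first iteration onward.

The factor $m$ in Proposition 2.1 reflects asymmetry. For a centrally symmetric polytope the same step closes a fraction $m^{-1/2}$, and for an ellipsoid one step is exact. We therefore also consider

$$\text{LP}_p:\qquad z^*=\max\{c^Tx\mid \|Ax\|_p\le1\},$$

where $A$ has $m$ rows and full column rank. The case $p=\infty$ is that of symmetric polytopes.

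**Theorem 2.2 (Symmetric Bodies).** Fix $\delta\in(0,1)$, and let $p>3$ be rational or $p=\infty$. If a $2^{-(\log m)^{1-\delta}}$-estimate for $\text{LP}_p$ can always be computed in polylogarithmic space, then $\mathrm P\subseteq\mathrm{polyL}$.

**Corollary 2.1 (Regression).** Fix $\delta\in(0,1)$, and let $p$ be a rational in $[1,3/2)\cup(3,\infty)$ or $p=\infty$. Unless $\mathrm P\subseteq\mathrm{polyL}$, the value $\min_x\|Ax-b\|_p$ of a problem with $m$ rows cannot always be approximated within a factor $2^{(\log m)^{1-\delta}}$ in polylogarithmic space.

These three results are proved in Section 5. Theorem 2.2, unlike Theorem 2.1, does not match the known upper bound, and it leaves the range $2<p\le3$ open.

### 2.2 Algorithm PCP

As in [8], assume that $X_t=\{x\mid Ax\le b+dt\}$ is bounded and that $d$ is not in the range of $A$. Let $(T_{\rm MIN},T_{\rm MAX})$ be the interval on which $X_t$ has nonempty interior. Put

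$$\hat s_t=b+dt-A\hat x_t,\qquad \hat S_t=\operatorname{diag}(\hat s_t),\qquad f(t)=e^T\hat S_t^{-1}d .$$

The function $f$ is strictly decreasing. The values of $t$ with $f(t)\le0$ form the *upper path*, and those with $f(t)\ge0$ form the *lower path*.

Problem LP takes this form when we set $t=c^Tx$ and eliminate one variable. Then $T_{\rm MAX}=z^*$, and the analytic center is the point at which the upper path begins.

A pair $(x,t)$ with slacks $\bar s=b+dt-Ax>0$ is *close to the center* if $\|\bar S^{-1}(\hat s_t-\bar s)\|\le1/21$, where $\bar S=\operatorname{diag}(\bar s)$. Starting from such a pair $(x^0,t^0)$, iteration $k=1,2,\dots$ is as follows.

**Step 1 (Projection).** Let $\bar s$ be the slacks of $(x^{k-1},t^{k-1})$. Find the $r$ that minimizes $\|\bar S^{-1}(d-Ar)\|$, and put $\bar u=\bar S^{-1}(d-Ar)$.

**Step 2 (Advance).** Put $\alpha=1/(80\|\bar u\|)$ and $t^k=t^{k-1}+\alpha$. Obtain $x^k$ by one Newton step for $P(t^k)$ from $x^{k-1}+\alpha r$.

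**Step 3 (Average).** With $n_k=\min\{k,\lceil\sqrt m\,\rceil\}$ and $(\tilde x^0,\tilde t^0)=(x^0,t^0)$, put

$$(\tilde x^k,\tilde t^k)=\frac{n_k}{n_k+1}(\tilde x^{k-1},\tilde t^{k-1})+\frac1{n_k+1}(x^k,t^k).$$

Steps 1 and 2 are algorithm PCP. By Theorem 2.1 of [8], every $(x^k,t^k)$ is close to the center. Step 3 is an addition that has no effect on the other two, and its points are strictly feasible by convexity.

### 2.3 Algorithmic Performance

**Theorem 2.3 (Consecutive Iterations).** Suppose $f(t^j)\le0$, and let $\beta=k/(121\sqrt m)$. Then

$$T_{\rm MAX}-t^{j+k}\le e^{-\min\{\beta^2,\,\beta\}}\,(T_{\rm MAX}-t^j).$$

**Corollary 2.2.** For $T_{\rm MIN}<t^0<\bar t<T_{\rm MAX}$, algorithm PCP reaches $\bar t$ in at most

$$1+85\sqrt m\left(1+\ln\frac{\bar t-T_{\rm MIN}}{t^0-T_{\rm MIN}}+\ln\frac{T_{\rm MAX}-t^0}{T_{\rm MAX}-\bar t}\right)$$

iterations. A logarithm is omitted if its endpoint is infinite.

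In the application to linear programming in Section 2.4 of [8], both logarithms are $O(L)$. With the same starting and stopping rules, the bound $O(mL)$ therefore becomes $O(\sqrt m\,L)$.

Averaging turns Theorem 2.3 into a guarantee for each single iteration.

**Theorem 2.4 (Improvement at Every Iteration).** If $f(t^0)\le0$, then for every $k\ge1$,

$$\tilde t^k-\tilde t^{k-1}\ \ge\ \frac{\min\{k,\sqrt m\}}{4\cdot10^5\,m}\,(T_{\rm MAX}-\tilde t^{k-1}).$$

Thus a rate of order $1/\sqrt m$ can be promised at every iteration after the first $\sqrt m$. By Theorem 2.1, some initial delay is unavoidable unless $\mathrm P\subseteq\mathrm{polyL}$. Theorems 2.3 and 2.4 and Corollary 2.2 are proved in Section 4.

### 2.4 Other Choices of Center

A *center rule* for $A$ is any function that assigns a point of $\{x\mid Ax\le b\}$ to each $b$ for which this set has nonempty interior. The centroid is an example, as are the volumetric center and the center based on the weights of Lee and Sidford [12]. No continuity or computability is assumed.

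For $\kappa\ge1$, a path $\bar x(t)\in X_t$ *$\kappa$-follows* the rule if each of its slacks is at most $\kappa$ times the corresponding slack of the rule's point in $X_t$. By Lemma 2.4 of [8], the piecewise-linear path of algorithm PCP $3$-follows the analytic center.

**Theorem 2.5 (Arbitrary Centers).** For each $n$ there is a matrix $A$ with $n$ columns and $m=2n+1$ rows that has the following property. For every center rule, every $\kappa\ge1$, and every integer $k\ge1$ with $160\kappa k^2\le n$, there are $b$ and $d\le0$ such that

(i) $T_{\rm MIN}<0$ and $1\le T_{\rm MAX}<\infty$;

(ii) no piecewise-linear path with at most $k$ pieces $\kappa$-follows the rule on $[0,\,160\kappa k^2/n]$.

Because $d\le0$, these instances lie on the upper path. So the order $k^2/m$ in Theorem 2.3 is the best possible for center-following methods, with no complexity assumption. We do not claim that it is the best possible for all algorithms when $k$ is large. The proof is in Section 5.

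## 3. Notation and Preliminary Results

### 3.1 Computation in Small Space

An unmarked norm is Euclidean, and $\log$ is to base two. We use three standard facts.

(a) Rational arithmetic and rational linear algebra can be done in polylogarithmic parallel depth, and hence in polylogarithmic space (Csanky [5], Borodin [4]).

(b) Space bounds add, up to a constant factor, when computations are composed, since intermediate output can be recomputed on demand. In particular, a polylogarithmic-space algorithm may be applied to an instance of quasipolynomial length that is itself produced in polylogarithmic space. The whole then uses polylogarithmic space.

(c) Evaluating a circuit of NAND gates, in which each input of a gate is an earlier gate or the constant $0$, is complete for P under logarithmic-space reductions (see [9]).

### 3.2 The Speed of the Center

Define

$$\sigma(t)=\min_r\|\hat S_t^{-1}(d-Ar)\|>0 .$$

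Part (i) of the next lemma and the bound in part (iii) appear in Section 2.1 of [8].

**Lemma 3.1.** For $t\in(T_{\rm MIN},T_{\rm MAX})$:

(i) $f'(t)=-\sigma(t)^2$;

(ii) $1/\sigma$ is Lipschitz with constant $1$;

(iii) $f(t)(t-t')\le m$ for all $t'\in(T_{\rm MIN},T_{\rm MAX})$.

**Proof:** Differentiating $A^T\hat S_t^{-1}e=0$ gives $A^T\hat S_t^{-2}\dot s=0$, where $\dot s=d-A\dot x$. Thus $\dot x$ attains the minimum that defines $\sigma$, and $\|\hat S_t^{-1}\dot s\|=\sigma$. Hence $f'=-\dot s^T\hat S_t^{-2}d=-\sigma^2$.

The logarithm of each slack changes at rate at most $\sigma$. Multiplying the slacks by factors in $[e^{-a},e^{a}]$ multiplies $\sigma$ by a factor in the same range. Therefore $|\sigma'|\le\sigma^2$, which is (ii).

If $s$ is the slack vector of a point of $X_{t'}$, then $0\le e^T\hat S_t^{-1}s=m+(t'-t)f(t)$. This is (iii). ■

## 4. Analysis of Consecutive Iterations of the Algorithm

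We bound $\int\sigma\,dt$ from below on each iteration, and from above on each interval.

**Lemma 4.1.** For every $k\ge1$, $\displaystyle\int_{t^{k-1}}^{t^k}\sigma\,dt\ge1/85$.

**Proof:** Let $\sigma_0=\sigma(t^{k-1})$. Closeness to the center gives $\hat s\le(22/21)\bar s$, so $\|\bar u\|\le(22/21)\sigma_0$ and $\alpha\sigma_0\ge21/1760$. By Lemma 3.1(ii), the integral is at least

$$\int_0^\alpha\frac{d\tau}{1/\sigma_0+\tau}=\ln(1+\alpha\sigma_0)\ge\frac{21}{1781}>\frac1{85}.\qquad■$$

**Lemma 4.2.** Let $t_1<t_2$ lie on the upper path, and put $\Lambda=\ln\dfrac{T_{\rm MAX}-t_1}{T_{\rm MAX}-t_2}$. Then

$$\Big(\int_{t_1}^{t_2}\sigma\,dt\Big)^2\le m\Lambda(1+\Lambda).$$

The same holds on the lower path with $\Lambda=\ln\dfrac{t_2-T_{\rm MIN}}{t_1-T_{\rm MIN}}$.

**Proof:** Put $\eta=-f\ge0$ and $\gamma=T_{\rm MAX}-t$. By Lemma 3.1, $T_{\rm MAX}$ is finite, $\eta'=\sigma^2$, and $\eta\gamma\le m$. Integration by parts gives

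$$\int_{t_1}^{t_2}\gamma\sigma^2\,dt=\big[\gamma\eta\big]_{t_1}^{t_2}+\int_{t_1}^{t_2}\eta\,dt\le m+m\Lambda .$$

Since $\int_{t_1}^{t_2} dt/\gamma=\Lambda$, the Cauchy–Schwarz inequality gives the claim. For the lower path, replace $(t,d)$ by $(-t,-d)$. ■

**Proof of Theorem 2.3:** Apply the two lemmas on $[t^j,t^{j+k}]$ to get

$$\frac{k^2}{85^2m}\le\Lambda+\Lambda^2\le2\max\{\Lambda,\Lambda^2\}.$$

Because $2\cdot85^2<121^2$, it follows that $\Lambda\ge\min\{\beta^2,\beta\}$. ■

**Proof of Corollary 2.2:** Split $[t^0,\bar t\,]$ at the zero of $f$, if it contains one. Apply Lemma 4.2 to each part, using $\sqrt{\Lambda(1+\Lambda)}\le\Lambda+1/2$. All iterations but the last lie within the interval, so Lemma 4.1 bounds their number. ■

**Proof of Theorem 2.4:** The number $\tilde t^{k-1}$ is a convex combination of $t^0,\dots,t^{k-1}$ in which every weight is at most $1/n_k$. Let $j=\lceil n_k/2\rceil$ and $\beta=j/(121\sqrt m)\le1$. The $j-1$ indices strictly between $k-j$ and $k$ carry total weight at most $1/2$. Hence, by Theorem 2.3,

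$$\Delta:=t^k-\tilde t^{k-1}\ \ge\ \tfrac12(t^k-t^{k-j})\ \ge\ \tfrac12\beta^2(T_{\rm MAX}-t^k).$$

It follows that $T_{\rm MAX}-\tilde t^{k-1}=(T_{\rm MAX}-t^k)+\Delta\le3\Delta/\beta^2$. On the other hand, $\tilde t^k-\tilde t^{k-1}=\Delta/(n_k+1)\ge\Delta/(2n_k)$. The fraction of the gap closed is therefore at least

$$\frac{\beta^2}{6n_k}\ge\frac{n_k}{24\cdot121^2\,m}\ge\frac{\min\{k,\sqrt m\}}{4\cdot10^5\,m}.\qquad■$$

## 5. Lower Bounds

### 5.1 A Linear System that Evaluates a Circuit

In the usual linear program for a circuit, errors can double at every gate, so a rough solution reveals nothing about the output. The following lemma gives a system in which errors only add.

**Lemma 5.1.** Given a NAND circuit with $\ell$ gates and a prime $q$, put

$$D=\lceil\log(\ell+1)\rceil,\qquad N=(10\ell+1)(4D+1),\qquad Q=q^{2D-1},\qquad I=(N+1)q^{2D+6}.$$

In space polynomial in $D$ and $\log q$, one can write down an $I\times J$ matrix $B$, with $J\le I$, and a vector $h\in\mathbb R^I$. Their entries are multiples of $1/q$ in $[-1,1]$, they satisfy $e^TB=0$ and $e^Th=0$, and the following hold.

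(i) If the output is $1$, then $By^*=h$ for a $0$–$1$ vector $y^*$ with exactly $NQ$ ones.

(ii) If the output is $0$, there is a $0$–$1$ vector $\pi$ such that $\pi^Th=-Q$, $\|B^T\pi\|_\infty\le1/q$, and $B^T\pi$ has at most $2q^3NQ$ nonzero entries.

**Proof:** The construction has four parts.

*A reversible program.* Let $\mathbb F$ be the field with $q$ elements. Consider a machine with a register $R\in\mathbb F^3$ and one memory cell $[a]\in\mathbb F$ for each address $a\in\{0,1\}^D$, all initially zero. An instruction names an address $a$ and applies a permutation of $\mathbb F^3\times\mathbb F$ to $(R,[a])$.

Assign one cell to the constant $0$ and one to each gate. A gate $g$ with inputs $a,a'$ is evaluated by the five instructions

$$R_1\mathrel{+}=[a],\qquad R_2\mathrel{+}=[a'],\qquad [g]\mathrel{+}=1-R_1R_2,\qquad R_2\mathrel{-}=[a'],\qquad R_1\mathrel{-}=[a].$$

Evaluate all gates in order, add the output cell to $R_3$, and then undo the first $5\ell$ instructions in reverse order. After these $10\ell+1$ instructions the memory is zero and $R=(0,0,\text{output})$.

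*Fingerprints.* A *seed* is a vector $\omega=(z_1,\dots,z_D,\zeta_1,\dots,\zeta_D)\in\mathbb F^{2D}$. For a binary word $w$ of length $|w|\le D$, define $H_w=[w]$ if $|w|=D$, and otherwise

$$H_w=H_{w0}+z_{|w|+1}H_{w1}.$$

Thus $H_w$ depends on the seed only through $z_{|w|+1},\dots,z_D$, and it is affine in each of these.

Fix an instruction with address $a=a_1\cdots a_D$, and write $\bar a_i=1-a_i$. Define $U_0=0$ and

$$U_j=\sum_{i=1}^j\zeta_i\,H_{a_1\cdots a_{i-1}\bar a_i}.$$

A *state* is an element of $\mathbb F^3\times\mathbb F^3$. Consider the states

$$C_j=(R,\ U_j,\ H_{a_1\cdots a_j},\ 0),\qquad O_j=(R,\ U_{j-1},\ H_{a_1\cdots a_{j-1}0},\ H_{a_1\cdots a_{j-1}1}).$$

We divide the instruction into $4D+1$ *moves*. First pass through $C_0,O_1,C_1,\dots,O_D,C_D$. Next apply the permutation to $(R,[a])$, which changes only those entries of $C_D$ because $U_D$ does not involve $[a]$. Finally pass back from $C_D$ to $C_0$, using the new contents of the machine.

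The state $C_0$ does not depend on $a$, so the instructions join into a single sequence of $N$ moves. Let $Y_\tau(\omega)$ be the state after $\tau$ moves. For every seed, $Y_0=0$ and $Y_N=((0,0,\text{output}),0,0,0)$.

*Views.* To each move we attach one seed coordinate $\lambda$, a set of *views*, and maps $E_\lambda,E'_\lambda$ from views to states. None of these depends on the contents of the machine.

- From $C_{j-1}$ to $O_j$, take $\lambda=z_j$ and views $(R,u_0,u_1,v_0,v_1)\in\mathbb F^7$. The maps are
$$E_\lambda=(R,\ u_0+\lambda u_1,\ v_0+\lambda v_1,\ 0),\qquad E'_\lambda=(R,\ u_0+\lambda u_1,\ v_0,\ v_1).$$
- From $O_j$ to $C_j$, take $\lambda=\zeta_j$ and views $(R,u,v_0,v_1)\in\mathbb F^6$. The map $E_\lambda$ is the identity, and
$$E'_\lambda=(R,\ u+\lambda v_{\bar a_j},\ v_{a_j},\ 0).$$
- For the middle move, take $\lambda=z_1$ and views $(R,u,v,v')\in\mathbb F^6$. The map $E_\lambda$ is the identity, and $E'_\lambda$ applies the instruction to $(R,v)$.
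- For a returning move, interchange $E_\lambda$ and $E'_\lambda$ in the corresponding outward move.

Write $\omega=(\omega',\lambda)$, where $\omega'\in\mathbb F^{2D-1}$ lists the other coordinates. Each move $\tau$ has three properties.

**(V1)** For every $\omega'$ there is a *true view* $V^*$ such that $E_\lambda(V^*)=Y_{\tau-1}(\omega',\lambda)$ and $E'_\lambda(V^*)=Y_\tau(\omega',\lambda)$ for all $\lambda$.

For the first kind of move, this holds because $U_{j-1}$ is affine in $z_j$ while $H_{a_1\cdots a_{j-1}0}$ and $H_{a_1\cdots a_{j-1}1}$ do not depend on $z_j$. For the second kind, $O_j$ does not depend on $\zeta_j$. For the middle move, $C_D$ does not depend on $z_1$.

**(V2)** Two distinct views have the same image under $E_\lambda$ for at most one $\lambda$, and likewise under $E'_\lambda$.

Indeed, the difference of the two images is an affine function of $\lambda$ that is not identically zero. For the middle move this uses the fact that an instruction is a permutation.

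**(V3)** Each $E_\lambda$ and each $E'_\lambda$ is at most $q^2$-to-one.

This is read off from the formulas.

*The system.* The rows are indexed by triples $(\tau,\omega,Y)$, where $0\le\tau\le N$, $\omega$ is a seed, and $Y$ is a state. Write $\mathbf 1(\tau,\omega,Y)$ for the corresponding unit vector. For each move $\tau$, each $\omega'$, and each view $V$, the matrix $B$ has the column

$$\frac1q\sum_{\lambda\in\mathbb F}\Big[\mathbf 1\big(\tau,(\omega',\lambda),E'_\lambda(V)\big)-\mathbf 1\big(\tau-1,(\omega',\lambda),E_\lambda(V)\big)\Big].$$

With $Y^*=((0,0,1),0,0,0)$, put

$$h=\frac1q\sum_\omega\big[\mathbf 1(N,\omega,Y^*)-\mathbf 1(0,\omega,0)\big].$$

There are $I$ rows and at most $NQq^7\le I$ columns. The columns of $B$ and the vector $h$ sum to zero. Each entry is computed from its indices and one instruction, without running the program, which gives the space bound.

Suppose the output is $1$. Let $y^*$ select the true view for each of the $NQ$ pairs $(\tau,\omega')$. By (V1) the selected columns telescope, and their sum is $h$ because $Y_N=Y^*$.

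Suppose the output is $0$. Let $\pi$ be the indicator of the rows $(\tau,\omega,Y_\tau(\omega))$. Since $Y_N\ne Y^*$, we have $\pi^Th=-q^{2D}/q=-Q$. The product of $\pi$ with the column $(\tau,\omega',V)$ is

$$\frac1q\Big(\#\{\lambda\mid E'_\lambda(V)=E'_\lambda(V^*)\}-\#\{\lambda\mid E_\lambda(V)=E_\lambda(V^*)\}\Big).$$

This is zero for $V=V^*$. For any other view, each count is $0$ or $1$ by (V2). By (V3), at most $2q\cdot q^2$ views have a nonzero count for a given $(\tau,\omega')$. ■

### 5.2 Limits on Estimates

**Proof of Theorem 2.1:** Given a circuit, apply Lemma 5.1 with a prime $q\in(2N,4N]$. Put

$$G=B-\frac{he^T}{NQ},\qquad K=2NI+2J,\qquad M=(4K)^{\lceil1/\varepsilon\rceil}.$$

Consider the following program in $y\in\mathbb R^J$ and $w\in\mathbb R^M$:

$$\text{maximize }\ e^Ty\qquad\text{s.t. }\ -y\le e,\quad -w\le e,\quad e^Ty+e^Tw\le1,\quad Gy\le e .$$

The first three groups of constraints define a simplex. Since $e^TG=0$, the constraint rows sum to zero, so this is an instance of LP. It has $m=I+J+M+1\le2M$ inequalities, of which $I\le m^\varepsilon$ lie outside those three groups.

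If the output is $1$, then $y=My^*/(NQ)$ satisfies $y\ge0$, $e^Ty=M$ and $Gy=0$. Together with $w=-e$ it is feasible, so $z^*\ge M$. Any $m^{-1+\varepsilon}$-estimate is then at least

$$M(2M)^{\varepsilon-1}\ge M^\varepsilon/2\ge2K .$$

If the output is $0$, every entry of $G^T\pi$ is within $1/q$ of $1/N$, and so lies in $[\frac1{2N},\frac3{2N}]$. For feasible $y$ we have $y+e\ge0$ and $\pi^TGy\le I$. Hence

$$\frac1{2N}\,e^T(y+e)\le\pi^TG(y+e)\le I+\frac{3J}{2N},$$

which gives $z^*\le K$.

Thus the output is $1$ exactly when the estimate exceeds $K$. The instance has length $2^{O(\log^2\ell)}$ and is produced in polylogarithmic space. Facts (a)–(c) of Section 3.1 now give $\mathrm P\subseteq\mathrm{polyL}$. ■

**Proof of Theorem 2.2:** Choose an integer $\mu\ge2$ with $\mu/(\mu+1)>1-\delta$, and a prime $q$ with $D^\mu\le\log q\le D^\mu+1$. Let $c=h$. Let $A$ consist of the rows of $B^T$, followed by those of the identity matrix divided by $qI$. Then $A$ has full column rank and $m=I+J$ rows. Put

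$$Z=(NQ)^{1-1/p},$$

reading $1/p$ as $0$ when $p=\infty$.

If the output is $1$, Hölder's inequality gives $h^Tx=(y^*)^TB^Tx\le Z\|Ax\|_p$ for all $x$. So $z^*\le Z$.

If the output is $0$, Lemma 5.1(ii) gives $\|A\pi\|_p\le(3q^3NQ)^{1/p}/q$. The feasible point $-\pi/\|A\pi\|_p$ therefore shows that

$$z^*\ge\frac{qQ}{(3q^3NQ)^{1/p}}\ge Z\cdot\frac{q^{1-3/p}}{3N}.$$

Since $p>3$ and $\log N=O(D)$, the logarithm of the last factor is $\Omega(D^\mu)$. Also $\log m=O(D^{\mu+1})$. For all large circuits that factor thus exceeds $2^{(\log m)^{1-\delta}}$.

Hence the output is $0$ exactly when the estimate exceeds $Z$. As $1/p$ is a fixed rational, this comparison is made by taking integer powers. The instance has quasipolynomial length and is produced in polylogarithmic space, so we conclude as before. ■

**Proof of Corollary 2.1:** Let $p$ be as in Theorem 2.2, and let $p'\in[1,3/2)$ be its conjugate exponent. By homogeneity and by duality,

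$$1/z^*=\min\{\|Ax\|_p\mid c^Tx=1\},\qquad z^*=\min\{\|y\|_{p'}\mid A^Ty=c\}.$$

Each right-hand side is the least norm of a point in an affine subspace of $\mathbb R^m$. Linear algebra rewrites it as a regression problem with $m$ rows, in polylogarithmic space. Now apply Theorem 2.2 with $\delta/2$ in place of $\delta$, which absorbs the conversion of an approximation into a one-sided estimate. ■

### 5.3 Arbitrary Centers

**Proof of Theorem 2.5:** Put $\nu=4k$, $\theta=8\kappa\nu/n$, and $t_j=j\theta$ for $j=0,\dots,\nu+1$. Then $t_{\nu+1}\le160\kappa k^2/n\le1$ and $\nu\le n/2$. For distinct indices $i_1,\dots,i_\nu$, let $X_t$ be given by

$$x\ge0,\qquad x\ge a(t),\qquad e^Tx\le1,$$

where $a_{i_j}(t)=(t-t_j)/\nu$ and all other entries of $a(t)$ are zero. The matrix $A$ does not depend on these choices, and $d\le0$. The set $X_t$ has nonempty interior for all $t\le1$ and is empty for large $t$. This proves (i).

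Choose the indices uniformly at random, and let $\xi_j$ be coordinate $i_j$ of the rule's point in $X_{t_j}$. Condition on all indices except $i_j$. Because $a_{i_j}(t_j)=0$, the right-hand side at $t_j$ is then determined, and so is the rule's point. That point is nonnegative with coordinate sum at most $1$, while $i_j$ is uniform on $n-\nu+1$ indices. So $\xi_j$ has expectation at most $2/n$, and for some choice of indices

$$\sum_{j=1}^\nu\xi_j\le\frac{2\nu}{n}.$$

Fix such a choice, and suppose that a path $\bar x(t)$ with at most $k$ pieces $\kappa$-follows the rule on $[0,t_{\nu+1}]$. Each of its breakpoints lies in at most two of the open intervals $(t_{j-1},t_{j+1})$. Hence $\bar x$ is affine on $[t_{j-1},t_{j+1}]$ for more than $\nu/2$ values of $j$.

For each such $j$, feasibility gives $\bar x_{i_j}(t_{j-1})\ge0$ and $\bar x_{i_j}(t_{j+1})\ge\theta/\nu$. Therefore

$$\kappa\,\xi_j\ge\bar x_{i_j}(t_j)\ge\frac{\theta}{2\nu}.$$

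Summing gives $\kappa\sum_j\xi_j>\theta/4=2\kappa\nu/n$, a contradiction. ■
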